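# Cross-Validation Does Not Reduce Worst-Case Overfitting along the Regularization Path of Two-Part-Code MDL

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu and Srebro (2025) determined the worst-case limiting error $\ell_\lambda(L^*)$ of two-part-code Minimum Description Length (MDL) classification when the regularization parameter $\lambda$ is fixed in advance. We prove that choosing $\lambda$ by cross-validation does not improve their bound. If $\lambda$ is tuned over $[\lambda_0,\sqrt m]$ and the predictor is then refitted, the worst-case limiting error is exactly $\ell_{\lambda_0}(L^*)$. This is the error of the least regularized candidate, even though the candidate $\sqrt m$ is consistent. The result covers leave-one-out, $K$-fold, hold-out, and all validation sizes in between. With no lower limit on $\lambda$, the worst-case limiting error is $1$. Without the refit, cross-validation is consistent if and only if the validation sets have size $\omega(\log m)$.

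## 1 Introduction

We study the choice of $\lambda$ in the two-part-code MDL classification rule

$$
\mathrm{MDL}_\lambda(S)=\arg\min_h\ \lambda\,(-\log\pi(h))+\log\binom{m}{mL_S(h)}. \tag{1}
$$

Here $S$ is a labeled sample of size $m$, $L_S$ is the training error, and $\pi$ is a prior over predictors. The goal is to compete with a predictor $h^*$ that has substantial prior mass and population error $L^*$.

Grünwald and Langford (2007) showed that the standard choice $\lambda=1$ is inconsistent. Zhu and Srebro (2025) computed the exact cost of every fixed $\lambda$. The worst-case limiting error is an explicit *tempering function* $\ell_\lambda(L^*)>L^*$, which tends to $1$ as $\lambda\to0$, while $\lambda=\sqrt m$ is consistent. Zhu, Ohannessian and Srebro (2026) found the same function for PAC-Bayes rules.

In these results, $\lambda$ is chosen before the data are seen. In practice it would be cross-validated, and there are reasons to expect this to help. The regularization path contains at most $m+1$ predictors, and one of them is consistent. For each $\lambda$, the leave-one-out error is an unbiased estimate of the expected error at sample size $m-1$.

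Does cross-validation then remove the cost of overfitting? Does it at least lower the tempering function? Does the number of folds matter? For a search range $[\lambda_0,\sqrt m]$, we obtain the following answers.

- For any $L'\in(L^*,\ell_{\lambda_0}(L^*))$ there is a single prior and source distribution on which the error converges to $L'$ under both leave-one-out and $K$-fold tuning (Theorem 3.1). With $\lambda_0=0$, for example, $h^*$ can have error $1\%$ while the error of the tuned rule converges to $99\%$.
- The worst case is exactly $\ell_{\lambda_0}(L^*)$ for every validation size (Theorem 3.2).
- When $\lambda_0\le1$ and the validation sets grow, neither a coarse grid nor the usual corrections for sample size help. Even the choice between $\lambda=1$ and $\lambda=\sqrt m$ can be made wrongly with probability approaching one (Theorem 3.3).
- Keeping a validated predictor instead of refitting restores consistency exactly when the validation sets have size $\omega(\log m)$ (Theorem 3.4).

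## 2 Formal Setup

We observe $S\sim D^m$, where $D$ is a distribution on $\mathcal X\times\{0,1\}$. A predictor $h$ has population error $L(h)$, and makes $k_T(h)$ errors on a sample $T$. A prior satisfies $\sum_h\pi(h)\le1$, and $|h|=-\log\pi(h)$ is the *length* of $h$. For $0<L^*<1/2$, let $\mathcal P(L^*)$ be the set of problems $(\pi,D)$ in which some $h^*$ has $\pi(h^*)\ge0.1$ and $L(h^*)=L^*$.

For a sample $T$ of size $n$, put

$$
J_\lambda(h,T)=\lambda|h|+c_n(k_T(h)),\qquad c_n(k)=\log\binom{n}{\min\{k,\lfloor n/2\rfloor\}}.
$$

The *fit* $\mathrm{MDL}_\lambda(T)$ minimizes $J_\lambda(h,T)$ subject to $k_T(h)\le n/2$. Ties are broken by a fixed enumeration of the predictors in order of nondecreasing length. If no predictor is feasible, the first is returned. We use three elementary facts.

1. Call $h$ a *leader* on $T$ if it is the first predictor with its number of errors. Every fit is a leader.
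2. The length of the fit is nonincreasing in $\lambda$. This follows by adding the two optimality inequalities.
3. Suppose $h^*$ is the unique shortest predictor and makes fewer than $\lfloor n/2\rfloor$ errors. Then no minimizer of $J_\lambda$ makes more errors than $h^*$, so the constraint can be ignored. This will be the case in all our constructions.

**Cross-validation.** A *scheme* specifies, for each $m$, a validation size $1\le d\le m/2$ and a distribution over $d$-subsets $V$ of the sample indices. Neither depends on the data. Write $n=m-d$ and

$$
\mathrm{CV}(\lambda)=\mathbb E_V\,L_V\big(\mathrm{MDL}_\lambda(S\setminus V)\big).
$$

Leave-one-out has $d=1$, $K$-fold has $d=\lfloor m/K\rfloor$, and hold-out uses a single $V$. A scheme is *balanced* if $\Pr_V(j\in V)\le2d/m$ for all $j$. It is *admissible* if it is balanced or if $d\to\infty$. This excludes degenerate schemes, such as validating on three points in total.

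Given $\lambda_0\ge0$, the search set is $\Lambda_m=\{\lambda>0:\lambda_0\le\lambda\le\sqrt m\}$. We allow any measurable choice $\hat\lambda\in\Lambda_m$ with

$$
\mathrm{CV}(\hat\lambda)\le\min_{\lambda\in\Lambda_m}\mathrm{CV}(\lambda)+m^{-1/3}. \tag{2}
$$

Our results therefore also cover conservative choices, such as the largest $\lambda$ whose score is within $O(1/\sqrt m)$ of the best. The usual output is the *refitted* predictor $\hat h(S)=\mathrm{MDL}_{\hat\lambda}(S)$. The output *without refitting* is $\hat h^-(S)=\mathrm{MDL}_{\hat\lambda}(S\setminus V)$, with $V$ drawn from the scheme.

**Notation.** Logarithms are base 2, $H$ is the binary entropy, and $\mathrm{KL}$ is the binary relative entropy. The letter $c$ without a subscript denotes a positive constant that may change between occurrences. In the lower bounds, constants may depend on the construction but not on $m$. We write "w.h.p." for "with probability tending to one".

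## 3 Main Results

The tempering function of Zhu and Srebro is

$$
\ell_\lambda(L^*)=Q_\lambda^{-1}(H(L^*)),\qquad Q_\lambda(q)=\min_{0\le p\le1/2}\ \lambda\,\mathrm{KL}(p\|q)+H(p).
$$

The function $Q_\lambda(q)$ is continuous, nondecreasing in $\lambda$, and strictly increasing in $q\in[0,1)$. For $\lambda\le1$ they show that $\ell_\lambda(L^*)=1-2^{-H(L^*)/\lambda}$. We set $\ell_0(L^*)=1$.

Our first result gives one problem on which the standard schemes fail at all large sample sizes.

**Theorem 3.1 (Lower Bound for Leave-One-Out and $K$-Fold).** *For any $\lambda_0\ge0$, $L^*\in(0,1/2)$ and $L^*<L'<\ell_{\lambda_0}(L^*)$, there are a problem in $\mathcal P(L^*)$ and a constant $c>0$ such that $\mathbb E\,L(\hat h(S))\to L'$ for*

1. *every balanced scheme with $d\le c\log m$ for large $m$, and*
2. *every scheme with $\liminf d/m>0$.*

*In case 1, also $\mathbb E\,L(\hat h^-(S))\to L'$.*

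No other admissible scheme does better, and the lower bound is tight.

**Theorem 3.2 (Exact Worst Case).** *For any admissible scheme, any $\lambda_0\ge0$ and any $L^*\in(0,1/2)$,*

$$
\sup_{\mathcal P(L^*)}\ \limsup_{m\to\infty}\ \mathbb E\,L(\hat h(S))\;=\;\lim_{m\to\infty}\ \sup_{\mathcal P(L^*)}\ \mathbb E\,L(\hat h(S))\;=\;\ell_{\lambda_0}(L^*).
$$

Thus searching all of $[1,\sqrt m]$ has the same worst case as always using $\lambda=1$. At $L^*=0.1$, both give error about $0.278$.

One might instead search a coarse grid. One might also correct for the smaller training sets by fitting them with $\lambda/\rho$ in place of $\lambda$. The choice $\rho=m/n$ keeps the penalty per example fixed, and $\rho=\sqrt{m/n}$ follows the consistent scaling.

**Theorem 3.3 (Grids and Rescaling).** *Let $d\to\infty$ and $1\le\rho_m\le m/n$, and compute $\mathrm{CV}(\lambda)$ from the fits $\mathrm{MDL}_{\lambda/\rho_m}(S\setminus V)$. Replace $\Lambda_m$ by any subsets of $(0,\infty)$ that contain a fixed $\mu\le1$. For every $L^*<L'<\ell_\mu(L^*)$, there is a problem in $\mathcal P(L^*)$ on which $\Pr[L(\hat h(S))=L']\to1$ along a subsequence of sample sizes.*

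Omitting the refit does help, provided the validation sets are large enough.

**Theorem 3.4 (Without Refitting).** *Fix an admissible scheme, $\lambda_0\ge0$ and $L^*\in(0,1/2)$. Then $\limsup_m\mathbb E\,L(\hat h^-(S))\le L^*$ holds on every problem in $\mathcal P(L^*)$ if and only if $d/\log m\to\infty$.*

The condition is necessary even if the scheme averages over all $\binom md$ validation sets.

**Relationship with earlier work on cross-validation.** For some regularization paths, leave-one-out tuning is asymptotically optimal. Ridge regression is an example (Patil et al., 2021). Several kinds of negative results are also known; see Arlot and Celisse (2010) for a survey.

- Shao (1993) proved inconsistency for identifying the true model, which does not imply inconsistency in risk.
- Kearns and Ron (1999) and Nachum, Urbanke and Weinberger (2025) bound from below the error of cross-validation as an *estimate* of the risk of one algorithm.
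- Breiman (1996) observed that leave-one-out tuning suffers for unstable procedures. Ng (1997) studied the overfitting of validation data by many candidates.
- Lecué and Mitchell (2012) point out that guarantees for the refitted predictor need extra assumptions, since an arbitrary rule can change its behavior with the sample size. For the lasso, the optimal penalty can shift in either direction between the folds and the full sample (arXiv:2612.48699).

The last two items contain the qualitative ideas behind our lower bounds. Our contribution is to show that these effects reach the largest size the MDL generalization bound allows, for a fixed prior and distribution and for every admissible scheme. We know of no earlier determination of the worst-case limiting error of (1) with a cross-validated $\lambda$.

## 4 Generalization Guarantees and Proof of Upper Bounds

Both upper bounds use known arguments. The first is the proof of Lemma 5.1 of Zhu and Srebro, which holds for all $\lambda$ simultaneously.

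**Proof of the upper bound in Theorem 3.2.** We may assume $\lambda_0>0$. Since $\Pr(k_S(h)=k)\le2^{-m\mathrm{KL}(k/m\|L(h))}$, a union bound shows that with probability at least $1-1/m$,

$$
m\,\mathrm{KL}(L_S(h)\|L(h))\le|h|+2\log(m+1)\quad\text{for all }h.
$$

Also $L_S(h^*)=L^*+o(1)$ w.h.p., so $h^*$ is feasible. For $h=\mathrm{MDL}_\lambda(S)$, optimality gives

$$
\lambda|h|+mH(L_S(h))\le\lambda|h^*|+mH(L_S(h^*))+\log(m+1).
$$

Hence, for all $\lambda\in\Lambda_m$,

$$
Q_{\lambda_0}(L(h))\le\lambda\,\mathrm{KL}(L_S(h)\|L(h))+H(L_S(h))\le H(L_S(h^*))+O\!\left(\frac{\log m}{\sqrt m}\right).
$$

So $L(\hat h(S))\le\ell_{\lambda_0}(L^*)+o(1)$ w.h.p., uniformly over $\mathcal P(L^*)$. ∎

The second is the standard hold-out argument (Kearns et al., 1997), averaged over the splits.

**Proof of sufficiency in Theorem 3.4.** For each $V$, the fits on $S\setminus V$ lie among at most $m$ leaders, and these are independent of the examples in $V$. By Hoeffding's maximal inequality, the expected largest value of $|L_V-L|$ over them is at most $\sqrt{\ln(2m)/(2d)}$. Comparing $\hat\lambda$ with $\sqrt m$ in (2) gives

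$$
\mathbb E\,L(\hat h^-(S))\le\mathbb E_{T\sim D^n}L(\mathrm{MDL}_{\sqrt m}(T))+\sqrt{\frac{2\ln(2m)}d}+m^{-1/3}.
$$

Theorem 3.4 of Zhu and Srebro states that, for $\lambda>1$,

$$
\mathbb E\,L(\mathrm{MDL}_\lambda(T))\le L^*+O\!\left(\frac1{1-2L^*}\left(\frac1\lambda+\lambda\frac{|h^*|+\log n}n+\sqrt{\frac{\log^3n}n}\right)\right).
$$

With $\lambda=\sqrt m$ and $n\ge m/2$, this is $L^*+o(1)$. ∎

## 5 Lower Bound Constructions and Proof Sketch

This section gives the main construction and explains informally why cross-validation fails. Complete proofs are in the appendices.

### 5.1 The problem used in Theorem 3.1

Following Grünwald and Langford and Zhu and Srebro, we use infinitely many conditionally independent bad predictors. We add a small region on which all of them err, a sublinear term in their lengths, and a chain of slowly improving good predictors.

For small $\delta,\varepsilon>0$, let $q=(L'-\delta)/(1-\delta)$ and define $L_t,L_\infty\in(\delta,1/2)$ by

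$$
H(L_\infty)=H(L^*)-\varepsilon,\qquad H(L_t)=H(L_\infty)+\varepsilon t^{-1/4}\quad(t\ge1).
$$

Draw $Y\sim\mathrm{Ber}(1/2)$, $U\sim\mathrm{Unif}[0,1]$ and $Z_1,Z_2,\ldots\sim\mathrm{Ber}(q)$ independently. The instance $x$ lists the following bits, and each predictor reads its own bit:

$$
\begin{aligned}
g_t(x)&=Y\oplus\mathbf 1\{U\le L_t\},&|g_t|&=t+1,\\
b_i(x)&=Y\oplus\mathbf 1\{U\le\delta\text{ or }Z_i=1\},&|b_i|&=\log i+(\log i)^{0.9}+C_0.
\end{aligned}
$$

Take $C_0\ge3$ so that $\sum_i2^{-|b_i|}\le1/2$. The prior is then valid. The shortest predictor is $h^*=g_1$, with mass $1/4$ and error $L^*$. We call the $g_t$ *good*. The $b_i$ are *bad*, and all have error $L'$.

To describe the path, let $v(s)=\min\{u\in[0,q]:\mathrm{KL}(u\|q)\le s\}$. For $r\ge0$, put

$$
p(r)=\delta+(1-\delta)\,v\!\left(\frac r{1-\delta}\right),\qquad\Phi(r)=H(\min\{p(r),1/2\}),
$$

$$
f_\lambda(r)=\lambda r+\Phi(r),\qquad F(\lambda)=\min_{r\ge0}f_\lambda(r).
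$$

Write $R(\lambda)$ for the set of minimizers. The best of the first $2^{rm}$ bad predictors has training error about $p(r)$ (Lemma C.1). So the best bad objective value is about $mF(\lambda)$, and the best good one is about $mH(L_\infty)$.

We now choose $\delta$ and $\varepsilon$. Since $L'<\ell_{\lambda_0}(L^*)$, some $\lambda^+>\lambda_0$ has $Q_{\lambda^+}(L')<H(L^*)$. Let $p^*$ attain $Q_{\lambda^+}(L')$. Evaluating $f_{\lambda^+}$ at $r=(1-\delta)\mathrm{KL}(\min\{p^*,q\}\|q)$ shows that $\limsup_{\delta\to0}F(\lambda^+)\le Q_{\lambda^+}(L')$. Fix $\delta,\varepsilon$ so small that $F(\lambda^+)<H(L_\infty)$.

The function $F$ is concave and nondecreasing, and tends to $\Phi(0)>H(L^*)$ as $\lambda\to\infty$. It is therefore strictly increasing while below $\Phi(0)$, and there is a unique $\lambda_c>\lambda^+$ with

$$
F(\lambda_c)=H(L_\infty).
$$

In the limit, the fit is bad below $\lambda_c$ and good above it.

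### 5.2 Small validation sets

Deleting $d$ examples changes every objective value by $O(d)$. If the fit beats all other predictors by more than this, it is also the fit on every $S\setminus V$. Its cross-validation error is then essentially its *training* error.

For leave-one-out, such a margin occurs with constant probability at each $\lambda<\lambda_c$. Separated values of $\lambda$ involve disjoint sets of bad predictors, so the path supplies polynomially many independent trials. One of them succeeds w.h.p., even when $d$ is a small multiple of $\log m$. A separate comparison shows that no substantially larger $\lambda$ can score as well.

### 5.3 Validation sets of linear size

The term $(\log i)^{0.9}$ moves the boundary between bad and good fits to $\lambda_c-\Theta(m^{-0.1})$. This boundary increases with the sample size. Above it, a smaller $\lambda$ selects a better member of the good chain, so cross-validation pushes $\lambda$ down toward the boundary for sample size $n$. That value lies below the boundary for sample size $m$, and the refit is bad.

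### 5.4 All other validation sizes

When $d$ grows slowly, the $\sqrt m$ fluctuations of a good predictor's training error can hide this shift. We therefore replace single good predictors by exponentially large families, whose smallest error counts fluctuate by only $O(1)$. Two good families and one bad family confine cross-validation to within $o(d/m)$ of a prescribed value, or below it. The boundary moves by $\Omega(d/m)$ and overtakes that value. Repeating this at sparse sample sizes gives a fixed problem.

## 6 Summary and Discussion

Cross-validation followed by refitting has the worst-case limiting error of the smallest parameter it is allowed to choose. The tempering function of Zhu and Srebro therefore describes the tuned rule too, and it specifies the lower limit on $\lambda$ needed for a given guarantee. Our lower bounds never use the upper endpoint $\sqrt m$. Like theirs, they concern worst-case priors, and particular priors may behave better.

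Some cases remain open. Outside the two regimes of Theorem 3.1, our fixed problems fail along a subsequence, and we do not know whether they can fail at all large sample sizes. We also do not determine the worst case for leave-one-out on a fixed finite grid, or for rescaling when $\lambda_0>1$.

## Appendix A. Proof of Theorem 3.1 and of Necessity in Theorem 3.4

We use the problem of Section 5.1. Every estimate concerns one value of $m$ at a time, so the conclusions also hold along subsequences.

### A.1 The regularization path

Let $\eta=m^{0.52}$ and $\bar n\in\{n,m\}$. By Lemma C.1, a sample $T$ of size $\bar n$ is *typical* with probability $1-O(m^{-2})$, meaning that

$$
\big|\#\{j:U_j\le s\}-\bar ns\big|\le\eta\quad\text{for all }s\in[0,1], \tag{3}
$$

$$
\min_{i\le N}k_T(b_i)=\bar n\,p\!\left(\frac{\log N}{\bar n}\right)+O(\eta)\quad\text{for all }N\ge1. \tag{4}
$$

On a typical sample, every predictor makes at least $\delta\bar n/2$ errors. We have $c_{\bar n}(k)=\bar nH(\min\{k/\bar n,1/2\})+O(\log m)$, and $H$ is Lipschitz on $[\delta/2,1/2]$. Hence, uniformly in $r$ and $t$,

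$$
\min_{i\le2^{r\bar n}}c_{\bar n}(k_T(b_i))=\bar n\,\Phi(r)+O(\eta), \tag{5}
$$

$$
c_{\bar n}(k_T(g_t))=\bar nH(L_\infty)+\varepsilon\bar n\,t^{-1/4}+O(\eta). \tag{6}
$$

Let $r_{\max}=(1-\delta)\log\frac1{1-q}$. The set $I=\{r<r_{\max}:p(r)<L_\infty\}$ is an open interval bounded away from zero. On $I$, the value $u(r)=v(r/(1-\delta))$ lies in $(0,q)$, and $\Phi$ is smooth with

$$
\Phi'(r)=-\frac{H'(p(r))}{\sigma(r)},\qquad\sigma(r)=\log\frac{q(1-u(r))}{(1-q)u(r)}>0. \tag{7}
$$

**Lemma A.1.** *If $0<\lambda<\lambda_c$, then $R(\lambda)\subset I$ and $\Phi'=-\lambda$ on $R(\lambda)$. If $\lambda<\lambda'<\lambda_c$, $r\in R(\lambda)$ and $r'\in R(\lambda')$, then $p(r)<p(r')$.*

*Proof.* A minimizer satisfies $\Phi(r)\le F(\lambda)<H(L_\infty)$, so $p(r)<L_\infty$. As $r\uparrow r_{\max}$, we have $\sigma(r)\to\infty$ and $H'(p(r))\le H'(\delta)$, so $\Phi'(r)\to0$. Beyond $r_{\max}$, $\Phi$ is constant. Thus $f_\lambda$ is strictly increasing from some point before $r_{\max}$ onward. All minimizers therefore lie in $I$ and are stationary.

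Adding the two optimality inequalities gives $r\ge r'$. Equality is impossible because $\Phi'(r)\ne\Phi'(r')$. Finally, $p$ is strictly decreasing on $I$. ∎

### A.2 Small validation sets (Theorem 3.1, case 1)

Fix $\lambda_0<\alpha_1<\alpha_2<\alpha_3<\lambda_c$, and put

$$
p_-=\max_{r\in R(\alpha_2)}p(r),\qquad p_+=\min_{r\in R(\alpha_3)}p(r).
$$

By Lemma A.1, $p_-<p_+<L_\infty$, and $p\le p_-$ on $R(\lambda)$ for every $\lambda\le\alpha_2$.

**Lemma A.2 (A fit that survives every deletion).** *There is $\kappa_0>0$, depending only on $\delta$ and $L^*$, with the following property. If $d\le\kappa_0\alpha_1\log m$, then w.h.p. there is $\tilde\lambda\in[\alpha_1,\alpha_2]$, determined by the counts $(k_S(h))_h$, such that*

$$
\mathrm{MDL}_{\tilde\lambda}(S\setminus V)=\mathrm{MDL}_{\tilde\lambda}(S)\ \text{ for all }|V|=d,\qquad L_S(\mathrm{MDL}_{\tilde\lambda}(S))\le p_-+o(1).
$$

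*Proof.* **Step 1: a sufficient margin.** Delete $d$ examples from a typical $S$, one at a time. Every error count stays above $\delta m/4$. One deletion, at sample size $m'$ and error count $k$, divides the binomial coefficient by $m'/k$ or $m'/(m'-k)$. If the truncation in $c_{m'}$ or $c_{m'-1}$ is active, it divides it by a number in $[1,2]$. So each objective value decreases by a nonnegative amount smaller than

$$
\Gamma=d\log(8/\delta).
$$

It suffices to find $\lambda$ at which the fit on $S$ beats every other predictor by at least $\Gamma$.

**Step 2: disjoint windows.** Put $r_i=(\log i)/m$ and $\tau=m^{-0.08}$. For $\lambda\in[\alpha_1,\alpha_2]$, define the finite set

$$
W_\lambda=\{i:f_\lambda(r_i)\le F(\lambda)+\tau\}.
$$

On a typical sample, (5) and (6) give

$$
\begin{aligned}
\min_hJ_\lambda(h,S)&=mF(\lambda)+O(m^{0.9}),\\
J_\lambda(h,S)&\ge mF(\lambda)+m^{0.92}-O(\eta)\quad\text{for }h\notin\{b_i:i\in W_\lambda\}.
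\end{aligned} \tag{8}
$$

The union of $R(\lambda)$ over $\lambda\in[\alpha_1,\alpha_2]$ is a compact subset of $I$. By compactness, all $r_i$ with $i\in W_\lambda$ lie within $o(1)$ of it, uniformly in $\lambda$. In particular, $p(r_i)\le p_-+o(1)$. By (8), the fit is some such $b_i$ and satisfies $c_m(k_S(b_i))\le m\Phi(r_i)+o(m)$. This proves the bound on the training error for every $\lambda\in[\alpha_1,\alpha_2]$.

Near that compact set, $\Phi''$ is bounded. Applying Taylor's theorem to $f_\lambda(r_i\pm\sqrt\tau)\ge F(\lambda)$ gives

$$
|\lambda+\Phi'(r_i)|=O(\sqrt\tau)=O(m^{-0.04})\quad\text{for }i\in W_\lambda. \tag{9}
$$

Take a grid in $[\alpha_1,\alpha_2]$ with spacing $m^{-0.03}$. For large $m$, its $\Omega(m^{0.03})$ windows are pairwise disjoint.

**Step 3: one window.** Condition on values $U_1,\dots,U_m$ satisfying (3), and fix a grid point $\lambda$. The variables $J_i=J_\lambda(b_i,S)$ are now independent. Let $z$ be the smallest number with

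$$
\sum_{i\in W_\lambda}\Pr(J_i\le z)\ge\tfrac12.
$$

Then $\sum_{i\in W_\lambda}\Pr(J_i<z)\le1/2$. So the minimum over the window is at least $z$ with probability at least $1/2$, and at most $z$ with probability at least $1-e^{-1/2}$. Since (8) holds with conditional probability $1-O(m^{-2})$, it follows that $z=mF(\lambda)+O(m^{0.9})$.

For $i\in W_\lambda$, we thus have $z-\lambda|b_i|=m\Phi(r_i)+o(m)$. The event $J_i\le z$ is therefore the event $k_S(b_i)\le k_i$, for an integer $k_i=mp(r_i)+o(m)\le L^*m$. On $[0,L^*m]$, the increments of $c_m$ are at least $H'(L^*)$. Hence $k_S(b_i)\le k_i-w$ implies $J_i\le z-\Gamma$, where

$$
w=\lceil\Gamma/H'(L^*)\rceil\le C_1d
$$

and $C_1$ depends only on $\delta$ and $L^*$.

Let $m'$ be the number of examples with $U_j>\delta$. Then $k_S(b_i)-(m-m')\sim\mathrm{Bin}(m',q)$. Its mass function $\varphi$ has ratios

$$
\frac{\varphi(k-1)}{\varphi(k)}=\frac{k(1-q)}{(m'-k+1)q},
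$$

which increase in $k$. Within distance $w$ of $k_i'=k_i-(m-m')$, they equal $2^{-\sigma(r_i)}+o(1)$. By (7) and (9), they lie there between $2^{-2H'(\delta)/\alpha_1}$ and $1-c$. Summing a geometric series gives $\Pr(J_i\le z)\le\varphi(k_i')/c$. Consequently,

$$
\Pr(J_i\le z-\Gamma)\ge\varphi(k_i'-w)\ge c\,2^{-2wH'(\delta)/\alpha_1}\Pr(J_i\le z)\ge c\,m^{-0.01}\Pr(J_i\le z),
$$

where the last step uses $\kappa_0=1/(200\,C_1H'(\delta))$.

Let $A_i$ be the event that $J_i\le z-\Gamma$ and that $J_{i'}\ge z$ for all other $i'\in W_\lambda$. These events are disjoint, and $\Pr(A_i)\ge\frac12\Pr(J_i\le z-\Gamma)$ by independence. Their union has probability at least $c\,m^{-0.01}$.

**Step 4: all windows.** Different windows are conditionally independent. So some $A_i$ occurs in some window with probability at least $1-\exp(-cm^{0.02})$. By (8), predictors outside that window have objective above $z$. The fit at that grid point therefore has margin at least $\Gamma$. Let $\tilde\lambda$ be the smallest grid point with such a margin. ∎

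**Lemma A.3.** *For a balanced scheme with $d=O(\log m)$, w.h.p. every leader $h$ on $S$ and every $1\le a\le d$ satisfy*

$$
\Big|\Pr_V\big(k_V(h)\ge a\big)-\Pr\big(\mathrm{Bin}(d,L_S(h))\ge a\big)\Big|\le m^{-1/4}.
$$

*Proof.* By exchangeability, the error set of the leader with $k$ errors, given that it exists, is a uniformly random $k$-subset.

Consider first a set $E$ that contains each index independently with probability $k/m$. The quantity $\Pr_V(|V\cap E|\ge a)$ has mean $\Pr(\mathrm{Bin}(d,k/m)\ge a)$, and each index affects it by at most $2d/m$. By McDiarmid's inequality, it deviates by more than $m^{-1/4}$ with probability at most $2\exp(-\sqrt m/(2d^2))$. Conditioning on $|E|=k$ costs a factor of at most $m+1$. A union bound over $k$ and $a$ finishes the proof. ∎

**Lemma A.4 (Larger parameters score worse).** *For a balanced scheme with $d=O(\log m)$, w.h.p. $\mathrm{CV}(\lambda)\ge p_+-o(1)$ for all $\lambda\ge\alpha_3$.*

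*Proof.* Let $S$ be typical. For $1\le a\le d$, let $h_a=h_a(\lambda)$ be the first minimizer of

$$
\lambda|h|+c_n(k_S(h)-a).
$$

It is a leader on $S$, and it makes no more errors than $g_1$.

We claim that if $k_V(h_a)\ge a$, then the fit $h$ on $S\setminus V$ also has $k_V(h)\ge a$. Otherwise, since $c_n$ is strictly increasing up to $\lfloor n/2\rfloor$,

$$
J_\lambda(h,S\setminus V)>\lambda|h|+c_n(k_S(h)-a)\ge\lambda|h_a|+c_n(k_S(h_a)-a)\ge J_\lambda(h_a,S\setminus V),
$$

which contradicts the optimality of $h$.

At $\lambda=\alpha_3$, the predictor $h_a$ minimizes $J_{\alpha_3}(\cdot,S)$ up to $\Gamma=o(m)$. By (5) and (6), it is some $b_i$ with $r_i$ within $o(1)$ of $R(\alpha_3)$. By (4), $L_S(h_a)\ge p_+-o(1)$. For $\lambda>\alpha_3$, the predictor $h_a(\lambda)$ is no longer than $h_a(\alpha_3)$. It therefore makes at least as many errors, or it would have been preferred at $\alpha_3$.

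The claim and Lemma A.3 now give

$$
\mathrm{CV}(\lambda)\ge\frac1d\sum_{a=1}^d\Pr_V(k_V(h_a)\ge a)\ge\frac1d\sum_{a=1}^d\Pr\big(\mathrm{Bin}(d,p_+-o(1))\ge a\big)-m^{-1/4}=p_+-o(1).\qquad∎
$$

**Proof of case 1.** Take $c=\kappa_0\alpha_1$. By Lemmas A.2 and A.3, w.h.p. $\mathrm{CV}(\tilde\lambda)\le p_-+o(1)$. Lemma A.4 and (2) then force $\hat\lambda<\alpha_3$.

For every $\lambda\le\alpha_3$, some bad predictor has objective at most $mF(\alpha_3)+o(m)$ on $S$. Every good predictor has objective at least $mH(L_\infty)-o(m)$. The difference is $\Omega(m)>\Gamma$, so the fits on $S$ and on every $S\setminus V$ are bad. Thus w.h.p. $L(\hat h)=L(\hat h^-)=L'$. ∎

### A.3 Validation sets of linear size (Theorem 3.1, case 2)

Suppose $n\le(1-\theta)m$ with $\theta>0$ fixed. Let $r_c=\max R(\lambda_c)$. It is positive, because $\Phi(0)>F(\lambda_c)$. Choose $r_+>r_c$ and constants $\kappa_1,\kappa_2$ with

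$$
r_c^{-0.1}<\kappa_2<\kappa_1<((1-\theta)r_+)^{-0.1}.
$$

Put $\mu_j=\lambda_c(1-\kappa_jm^{-0.1})$. Then $\mu_1<\mu_2$, and both lie in $\Lambda_m$ for large $m$.

**Step 1: on a typical $S$, the fit is bad for every $\lambda\le\mu_2$.** By (5), some $b_i$ with $i\le2^{r_cm}$ has objective at most

$$
\mu_2\big(r_cm+(r_cm)^{0.9}\big)+m\Phi(r_c)+O(\eta)\le mH(L_\infty)-\lambda_cr_c(\kappa_2-r_c^{-0.1})\,m^{0.9}+O(\eta).
$$

By (6), this beats every good predictor.

**Step 2: on a typical $T$ of size $n$, the fit is good at $\lambda=\mu_1$ and at $\lambda=\mu_2$.** Write $\log i=rn$. If $r\le r_+$, then

$$
\lambda|b_i|\ge\mu_1rn\big(1+(r_+n)^{-0.1}\big)\ge rn\,(\lambda_c+cm^{-0.1}).
$$

The right derivative of $F$ at $\lambda_c$ is positive, so (5) gives

$$
J_\lambda(b_i,T)\ge nF(\lambda_c+cm^{-0.1})-O(\eta)\ge nH(L_\infty)+cm^{0.9}.
$$

If $r>r_+$, then $J_\lambda(b_i,T)\ge nH(L_\infty)+cm$. This holds because $\inf_{r\ge r_+}f_{\lambda_c}(r)>H(L_\infty)$ and $f_\lambda\ge(\mu_1/\lambda_c)f_{\lambda_c}$.

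For the good predictors, (6) gives

$$
J_\lambda(g_t,T)=nH(L_\infty)+\psi_\lambda(t)+O(\eta),\qquad\psi_\lambda(t)=\lambda t+\varepsilon nt^{-1/4}.
$$

The convex function $\psi_\lambda$ is minimized at $t_\lambda=(\varepsilon n/(4\lambda))^{4/5}=\Theta(m^{0.8})$, where its value is $O(m^{0.8})$. So the fit is good.

**Step 3: the fit at $\mu_1$ is better than every fit at $\lambda\ge\mu_2$.** On $[t_\lambda/2,2t_\lambda]$ we have $\psi_\lambda''=\Theta(m^{-0.8})$. By convexity, the fit at $\mu_j$ is $g_t$ with

$$
|t-t_{\mu_j}|=O\big(\sqrt{\eta\,m^{0.8}}\big)=O(m^{0.66}).
$$

Also $t_{\mu_1}-t_{\mu_2}=\Theta(m^{0.7})$. So there are deterministic integers $t^-<t^+$, of order $m^{0.8}$ and $\Theta(m^{0.7})$ apart, such that the fit at $\mu_1$ has $t\ge t^+$ and the fit at $\mu_2$ has $t\le t^-$. By the definition of $L_t$,

$$
L_{t^-}-L_{t^+}=\Theta(m^{-0.3}).
$$

For $\lambda>\mu_2$, the fit is no longer than $g_{t^-}$. By (4), a bad predictor that short has training error at least $L'-o(1)$, and so loses to $g_1$. The fit is therefore again some $g_t$ with $t\le t^-$.

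**Step 4: cross-validation detects the difference.** Call $V$ *regular* if $S\setminus V$ is typical and at least a fraction $(L_{t^-}-L_{t^+})/2$ of $V$ has $U_j\in(L_{t^+},L_{t^-}]$. Since $d\ge\theta m$, Hoeffding's inequality and Lemma C.1 show that each $V$ is irregular with probability $O(m^{-2})$. By Markov's inequality, w.h.p. the irregular sets have total weight at most $1/m$ under the scheme.

The error sets of the $g_t$ are nested. Hence w.h.p., for all $\lambda\ge\mu_2$,

$$
\mathrm{CV}(\lambda)\ge\mathrm{CV}(\mu_1)+cm^{-0.3}-2/m>\mathrm{CV}(\mu_1)+m^{-1/3}.
$$

So $\hat\lambda<\mu_2$, and Step 1 gives $L(\hat h)=L'$. ∎

### A.4 Necessity in Theorem 3.4

Suppose $d\le C\log m$ along a subsequence, and restrict attention to it. Use the construction with $\delta=L^*/2$ and $\varepsilon=0$. All good predictors then agree almost surely and have error $L^*=L_\infty$. Lemmas A.1 and A.2 did not use $\varepsilon>0$.

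Fix $\alpha_1>\max\{\lambda_0,C/\kappa_0\}$. At $L'=L^*$ we would have $\Phi(r)=H(L^*)-\Theta(\sqrt r)$ near zero, so $f_{\alpha_1}(r)<H(L^*)$ for some $r$. By continuity, this remains true for some $L'>L^*$, which we fix. Then $\lambda_c>\alpha_1$, so we can choose $\alpha_2,\alpha_3$ and apply Lemma A.2.

Put $w_j=\Pr_V(j\in V)/d$. These weights sum to one, and admissibility gives $\sum_jw_j^2\le\max_jw_j\to0$. For a predictor with error set $E$, we have $\mathbb E_VL_V=\sum_{j\in E}w_j$. Conditionally on all error counts, $E$ is uniform among the sets of its size. This sum therefore has mean $|E|/m$ and variance at most $\sum_jw_j^2$. Hence w.h.p.

$$
\mathrm{CV}(\hat\lambda)\le\mathrm{CV}(\tilde\lambda)+o(1)\le p_-+o(1),\qquad\mathbb E_VL_V(g_1)=L^*+o(1).
$$

Let $\phi$ be the weight of the splits whose fit at $\hat\lambda$ is bad. Then $\mathrm{CV}(\hat\lambda)\ge\mathbb E_VL_V(g_1)-\phi$, so $\phi\ge L^*-p_--o(1)$ w.h.p. It follows that

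$$
\mathbb E\,L(\hat h^-)\ge L^*+(L^*-p_-)(L'-L^*)-o(1),
$$

and the product is a positive constant. ∎

## Appendix B. Proof of the Lower Bounds in Theorems 3.2 and 3.3

With rescaling by $\rho$, the fit on $S\setminus V$ minimizes $\lambda|h|+\rho\,c_n(k_{S\setminus V}(h))$.

**Proposition B.1.** *Let $d\to\infty$ along an infinite set $M$ of sample sizes. Let $\mu>0$ belong to the search set for all large $m\in M$, and let $L^*<L'<1$. Assume one of the following.*

- *(A) $\mu\log\frac1{1-L'}<H(L^*)$, and $1\le\rho\le m/n$.*
- *(B) $\mu>1$, $Q_\mu(L')<H(L^*)$, $\rho=1$, $d=o(m)$ along $M$, and the search sets lie in $[1,\infty)$.*

*Then there is a problem in $\mathcal P(L^*)$ on which $\Pr[L(\hat h(S))=L']\to1$ along an infinite subset of $M$.*

*Proof.* Each predictor again reads its own bit of $x$, but now all errors are independent. We start with $h^*$, of length $2$ and error $L^*$, and add predictors in stages.

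A *$(q,r)$-family* for sample size $m$ consists of $\lceil2^{rm}\rceil$ predictors of equal length, each with error $q$. For $\bar n\in\{n,m\}$, let $p_{\bar n}<q$ solve $\bar n\,\mathrm{KL}(p_{\bar n}\|q)=rm$. By Lemma C.2, the smallest value of $c_{\bar n}$ in the family is $\gamma(\bar n)+O_P(1)$, where $\gamma$ is deterministic and

$$
\gamma(\bar n)=\bar nH(p_{\bar n})+O(\log m),\qquad\Delta:=\gamma(m)-\rho\gamma(n)=mH(p_m)-\rho nH(p_n)+o(d). \tag{10}
$$

**Step 1: the bad family.** Each stage contains an $(L',r_B)$-family $B$.

In case (A), take $r_B>\log\frac1{1-L'}$ with $\mu r_B<H(L^*)$. Then w.h.p. $B$ contains a predictor with no errors on $S$. In place of (10), we set $p_B=0$, $\gamma_B\equiv0$ and $\Delta_B=0$.

In case (B), $L'<1/2$ because $Q_\mu(1/2)=1$. The minimizer defining $Q_\mu(L')$ is

$$
p_B=\Big(1+\big(\tfrac{1-L'}{L'}\big)^{\mu/(\mu-1)}\Big)^{-1}\in(0,L').
$$

Take $r_B=\mathrm{KL}(p_B\|L')$. Lemma C.2 applies, since $p_{B,n}\to p_{B,m}=p_B$.

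In both cases $A:=\mu r_B+H(p_B)<H(L^*)$. Fix $L_\infty<L^*$ with

$$
H(L_\infty)-A>H(L^*)-H(L_\infty). \tag{11}
$$

**Step 2: one stage.** Suppose finitely many *old* predictors have been defined, with smallest error $L_{\rm old}\in(L_\infty,L^*]$. Choose $L_\infty<q_2<q_1<L_{\rm old}$, and $r>0$ so small that

$$
2r<\mathrm{KL}(L_\infty\|q_2),\qquad2r<\mathrm{KL}(q_2\|q_1),\qquad4\mu r<H(L_{\rm old})-H(q_1). \tag{12}
$$

For a large $m\in M$, add $B$ and a $(q_j,r)$-family $G_j$ for $j=1,2$. By (12),

$$
L_\infty<p_{2,\bar n}<q_2<p_{1,\bar n}<q_1,
$$

with gaps bounded away from zero. Give the three families the lengths $a_1,a_2,a_B$ defined by

$$
\begin{aligned}
a_1&=2rm,\\
\mu a_2+\rho\gamma_2(n)&=\mu a_1+\rho\gamma_1(n)-d^{1/2},\\
\mu a_B+\gamma_B(m)&=\min_{j=1,2}\big(\mu a_j+\gamma_j(m)\big)-d^{3/4}.
\end{aligned} \tag{13}
$$

These lengths are $O(m)$. Since $m/2\le\rho n\le m$, they satisfy

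$$
cm\le\mu(a_2-a_1)\le m\big(H(L^*)-H(L_\infty)\big)+o(m),
$$

$$
\mu(a_B-a_1)\ge m\big(H(L_\infty)-A+\mu r_B\big)-o(m).
$$

By (11), $a_1<a_2<a_B$ and $a_B\ge(r_B+c)m$. The prior mass added by the stage therefore tends to zero as $m\to\infty$.

**Step 3: the extra $d$ examples favor $B$.** We claim that

$$
\Delta_j-\Delta_B\ge cd\quad\text{for }j=1,2. \tag{14}
$$

In case (A), (10) gives $\Delta_j\ge m(H(p_{j,m})-H(p_{j,n}))-o(d)$. This is at least $cd$, because $\mathrm{KL}(p_{j,n}\|q_j)-\mathrm{KL}(p_{j,m}\|q_j)=rd/n$.

In case (B), (10) gives $\Delta_j\ge dH(L_\infty)-o(d)$. For the bad family, $\mu r_Bm+mH(p_B)=mA$, while

$$
\mu r_Bm+nH(p_{B,n})=n\big(\mu\,\mathrm{KL}(p_{B,n}\|L')+H(p_{B,n})\big)\ge nA.
$$

Hence $\Delta_B\le dA+o(d)$, and (14) follows from $A<H(L_\infty)$.

**Step 4: cross-validation selects $\hat\lambda<\mu':=\mu+d^{2/3}/m$.** Fix $V$. At $\lambda=\mu$, the following comparisons hold w.h.p. on $S\setminus V$.

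- $G_1$ beats every old predictor by $\Omega(m)$, by (12).
- $G_2$ beats $G_1$ by $d^{1/2}+O_P(1)$, by (13).
- $G_2$ beats $B$ by at least $cd-d^{3/4}-O_P(1)$, by (13) and (14).

So the fit at $\mu$ has population error $q_2$. For every $\lambda\ge\mu'$, $G_1$ beats $G_2$ by at least $cd^{2/3}-d^{1/2}-O_P(1)$. The fit there has population error at least $q_1$.

The only possible fits are the old predictors and the first error minimizer in each of the three families. Their number does not grow with $m$, and $d\to\infty$. So w.h.p. all their validation errors are within $(q_1-q_2)/4$ of their population errors.

These probabilities do not depend on $V$. By Markov's inequality, the splits on which any of these statements fails have weight $o(1)$ w.h.p. Hence, for all $\lambda\ge\mu'$,

$$
\mathrm{CV}(\lambda)\ge\mathrm{CV}(\mu)+(q_1-q_2)/2-o(1),
$$

and $\hat\lambda<\mu'$.

**Step 5: the refit is bad.** On $S$ at $\lambda=\mu'$, (13) shows that $B$ beats both $G_1$ and $G_2$ by at least $d^{3/4}-O(d^{2/3})-O_P(1)$. By (12), $G_1$ beats every old predictor. The members of $B$ are the longest predictors, so $B$ also wins at every smaller $\lambda$. Thus $L(\hat h)=L'$ w.h.p.

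**Step 6: assembling the stages.** At stage $s\ge1$, choose $m=m_s\in M$ large enough for three conditions to hold. The failure probability is at most $1/s$. The added prior mass is at most $2^{-s-1}$. For $s>1$, the new lengths exceed $m_{s-1}^2$ and all old lengths. The resulting prior is valid.

Later stages do not change the fits at sample size $m_s$. In case (A), their predictors lose to the shorter member of $B$ that makes no errors. In case (B), they lose to $h^*$, since $\lambda\ge1$ and $c_{\bar n}\le m_s$. This proves the proposition. ∎

**Proof of Theorem 3.3.** For $\mu\le1$, the condition $L'<\ell_\mu(L^*)$ is the inequality in (A). ∎

**Proof of the lower bounds in Theorem 3.2.** Fix $L^*<L'<\ell_{\lambda_0}(L^*)$. It suffices to show that every infinite set of sample sizes has an infinite subset along which $\mathbb E\,L(\hat h)\to L'$ on some fixed problem. After passing to a subset, one of the following cases holds.

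- If $d$ is bounded, the scheme is balanced, and Theorem 3.1(1) applies.
- If $d/m$ has a positive limit, Theorem 3.1(2) applies.
- If $d\to\infty$ and $d=o(m)$, Proposition B.1 applies. For $\lambda_0=0$, use (A) with a small $\mu$. For $0<\lambda_0\le1$, use (A) with $\mu=\lambda_0$. For $\lambda_0>1$, use (B) with $\mu=\lambda_0$.

Letting $L'\uparrow\ell_{\lambda_0}(L^*)$ and using the upper bound of Section 4 gives both equalities. ∎

## Appendix C. Two Estimates for the Minimum of i.i.d. Binomials

Both lemmas are variants of the estimate in Appendix C of Zhu and Srebro. The first is uniform in the number of binomials, and the second has bounded error.

**Lemma C.1.** *Statement (3) holds with probability $1-O(m^{-2})$. Conditionally on any $U_1,\dots,U_{\bar n}$ satisfying (3), statement (4) holds with probability $1-O(m^{-2})$.*

*Proof.* The first claim is the Dvoretzky–Kiefer–Wolfowitz inequality.

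Let $n'=(1-\delta)\bar n+O(\eta)$ be the number of examples with $U_j>\delta$. The numbers $K_i$ of errors of $b_i$ on these examples are i.i.d. $\mathrm{Bin}(n',q)$, and

$$
(n'+1)^{-1}\,2^{-n'\mathrm{KL}(k/n'\|q)}\le\Pr(K_i=k)\le2^{-n'\mathrm{KL}(k/n'\|q)}.
$$

The first index $i_k$ with $K_{i_k}=k$ is geometric. A union bound shows that, with probability $1-O(m^{-2})$,

$$
\big|\log i_k-n'\mathrm{KL}(k/n'\|q)\big|\le3\log m\quad\text{for all }0\le k\le n'.
$$

On this event, $\min_{i\le N}K_i\ge n'v\big((\log N+3\log m)/n'\big)$. If $\log N\ge4\log m$, then also

$$
\min_{i\le N}K_i\le\big\lceil n'v\big((\log N-3\log m)/n'\big)\big\rceil.
$$

(If rounding takes this integer $k$ above $n'q$, then $n'\mathrm{KL}(k/n'\|q)=O(1/m)$, so still $i_k\le N$.) If $\log N<4\log m$, use instead $K_1\le n'q+O(\eta)$, which follows from $i_{K_1}=1$ and Pinsker's inequality.

It remains to remove the perturbations inside $v$. For $u'\le u\le q$, the difference $\mathrm{KL}(u'\|q)-\mathrm{KL}(u\|q)$ is at least $(u-u')\,\mathrm{KL}(u\|q)$ by convexity. It is at least $(u-u')^2$ by strong convexity. Hence, for $s,x,y\ge0$,

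$$
0\le v(s)-v((1+x)s+y)\le x+\sqrt y.
$$

So dropping the $\log m$ terms and replacing $n'$ by $(1-\delta)\bar n$ changes the bounds by $O(\eta)$. Adding the $\bar n-n'$ common errors gives (4). ∎

**Lemma C.2.** *Consider a $(q,r)$-family with $q<1/2$ and $r>0$ fixed, and suppose $p_n$ exists and stays bounded away from zero. Let $K$ be the smallest error count in the family on a sample of size $\bar n\in\{n,m\}$. Then $c_{\bar n}(K)=\gamma(\bar n)+O_P(1)$ for a deterministic $\gamma$ satisfying (10) for all $1\le\rho\le m/n$.*

*Proof.* When $k/\bar n$ ranges over a compact subset of $(0,q)$, the lower binomial tail is within a constant factor of its last term. Stirling's formula gives

$$
\log\Pr(\mathrm{Bin}(\bar n,q)\le k)=-\bar n\,\mathrm{KL}(k/\bar n\|q)-\tfrac12\log\bar n+O(1).
$$

Put $p=p_{\bar n}$ and $\sigma=\log\frac{q(1-p)}{(1-q)p}$. Take an integer $k=\bar np+\frac{\log\bar n}{2\sigma}+x$ with $|x|\le\log\bar n$. By Taylor expansion, the expected number of members with at most $k$ errors is $\nu=2^{\sigma x+O(1)}$. Since $1-e^{-\nu}\le\Pr(K\le k)\le\nu$, we obtain

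$$
K=\bar np+\frac{\log\bar n}{2\sigma}+O_P(1).
$$

A second use of Stirling's formula gives $c_{\bar n}(K)=\gamma(\bar n)+O_P(1)$, with

$$
\gamma(\bar n)=\bar nH(p_{\bar n})+\beta(p_{\bar n})\log\bar n,\qquad\beta(p)=\frac12\left(\frac{H'(p)}\sigma-1\right).
$$

The function $\beta$ is smooth on $(0,q)$. Each of $p_m-p_n$, $\log m-\log n$ and $\rho-1$ is $O(d/m)$. The logarithmic terms therefore contribute $O(d\log m/m)=o(d)$ to $\gamma(m)-\rho\gamma(n)$, which proves (10). ∎
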